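# When Does a Second Disjunct Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under cardinality constraints, the worst-case output size of a datalog rule with one target is given by the AGM linear program. We ask what happens when the head has two targets. We show that this case already contains the general problem.

Every finite system of rational linear inequalities on a normalized set function translates into a two-target rule with only cardinality constraints. The second target saves a polynomial factor exactly when the system has no almost entropic solution. Shannon-type inequalities prove such a saving exactly when the system has no polymatroid solution. Hence the polymatroid bound is not tight for two targets, and it is undecidable whether the second target helps. Both conclusions hold when all relations have the same size bound and, separately, when all relations have arity at most four. We transfer them to the submodular width of queries with just two tree decompositions.

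On the positive side, two-target rules over binary relations have a tight bound given by a polynomial-size linear program. For $k$ targets, product databases attain the worst-case exponent up to a factor $k$, and this factor is optimal.

## 1 Introduction

This paper studies how size bounds for disjunctive datalog depend on the number of disjuncts. We organize it around three questions.

### 1.1 Size Bounds for Rules with Two Targets

Abo Khamis, Ngo and Suciu [2] studied rules of the form

$$P:\qquad \bigvee_{B\in\mathcal B}T_B(\mathbf A_B)\ \leftarrow\ \bigwedge_{F\in\mathcal E}R_F(\mathbf A_F).$$

The sets $B$ are the *targets*, and we call the sets $F$ the *atoms*. Every variable occurs in some atom. A *model* consists of tables $T_B$ such that each tuple satisfying the body projects into at least one of them. Its size is $\max_B|T_B|$, and $|P(\mathbf D)|$ is the least size of a model on the database $\mathbf D$.

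Unless stated otherwise, a rule comes only with cardinality constraints $|R_F|\le N^{n_F}$, where the exponents $n_F\ge0$ are rational. For a cone $\mathcal K$ of set functions, put

$$\mathsf{bound}_{\mathcal K}(P)=\max\Big\{\min_{B\in\mathcal B}h(B)\ :\ h\in\mathcal K,\ \ h(F)\le n_F\text{ for all }F\in\mathcal E\Big\}.$$

We write $\mathsf{poly}(P)$ when $\mathcal K$ is the cone $\Gamma$ of polymatroids, and $\mathsf{ent}(P)$ when it is the cone $\overline\Gamma^*$ of almost entropic functions. By [2, Theorems 1.5 and 1.7], $|P(\mathbf D)|\le N^{\mathsf{ent}(P)}$ and this exponent is optimal. The PANDA algorithm finds a model in time $N^{\mathsf{poly}(P)}$, up to polylogarithmic factors and the cost of reading the input.

One can also ignore the disjunction and fill a single table. Let $\mathsf{agm}(P)$ be the least AGM exponent [3] of a single target. Then

$$\mathsf{ent}(P)\le\mathsf{poly}(P)\le\mathsf{agm}(P).$$

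We say that the disjunction *helps* if $\mathsf{ent}(P)<\mathsf{agm}(P)$.

With one target, the three numbers coincide. The rules in [2, Section 4.3] with $\mathsf{ent}<\mathsf{poly}$ have six targets, or fifteen when all $n_F$ are equal. They use one target for each term on the smaller side of a non-Shannon inequality. This leaves room for a simple theory of rules with few targets.

**Question 1.** Is the polymatroid bound tight for rules with two targets? Can one tell whether the second target helps?

**Example 1.1.** For the rule $T(a,b,c)\vee T'(b,c,d)\leftarrow R(a,b),S(b,c),U(c,d)$ with relations of size $N$, we have $\mathsf{agm}=2$ and $\mathsf{ent}=3/2$ [2]. Here the disjunction helps. Now consider

$$T(z,a_1,a_2)\vee T'(s,y_0,y_1)\leftarrow R_1(y_1,s,a_1),\,R_2(y_0,a_1,a_2),\,R_3(y_0,y_1,z),\,R_4(z,a_2,s),$$

where $|R_i|\le N^2$ and each variable is also restricted by a unary relation of size $N$. Over $\mathbb Z_N$, impose

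$$y_1=a_1-s,\qquad y_0=a_2-a_1,\qquad y_0+y_1+z=0,\qquad z=s-a_2 .$$

The body has $N^3$ solutions, and each target tuple covers just one of them. So $\mathsf{ent}=\mathsf{agm}=3$, and the disjunction does not help.

**Answer 1.** No to both, because two targets can express any finite set of rational linear constraints on entropies. A *system* $\Sigma$ over a finite set $V$ is a finite list of inequalities

$$\sum_{t\in T_j^+}h(S_t)-\sum_{t\in T_j^-}h(S_t)\le c_j .\tag{1}$$

The $c_j$ are rational and the sets $S_t\subseteq V$ are nonempty. Every term has its own index $t$, and sets may repeat. We call $\Sigma$ *$\mathcal K$-feasible* if it has a solution $h\in\mathcal K$ with $h(V)\le1$.

**Theorem 1.2.** *From a system $\Sigma$ one can construct in polynomial time a rule $P$, with two targets and only cardinality constraints, such that for both $\mathcal K=\Gamma$ and $\mathcal K=\overline\Gamma^*$,*

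$$\mathsf{bound}_{\mathcal K}(P)=\mathsf{agm}(P)\iff\Sigma\text{ is }\mathcal K\text{-feasible}.$$

*A rule with the same properties and with all $n_F=1$ is also computable from $\Sigma$.*

**Corollary 1.3.**

1. *There is a two-target rule with all $n_F=1$ and $\mathsf{ent}(P)<\mathsf{poly}(P)=\mathsf{agm}(P)$.*
2. *It is undecidable whether the disjunction helps, even for two-target rules with all $n_F=1$.*
3. *Consider rules with any number of targets and arbitrary degree constraints with rational exponents. For either cone, testing whether the bound is at least a given rational $\tau>0$ reduces in polynomial time to the same test for two-target rules with only cardinality constraints.*

The rule in part 1 always has a model polynomially smaller than the single-target worst case, yet PANDA's bound promises no saving at all. Sections 3 and 4 contain the proofs.

### 1.2 Small Arities and Product Databases

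The AGM bound is attained by product databases. For several targets, the natural analogue lets variables share coordinates. This gives the cone of *normal* polymatroids (Section 2), whose bound we denote by $\mathsf{norm}(P)$. We always have $\mathsf{norm}(P)\le\mathsf{ent}(P)$.

**Question 2.** When are product databases still the worst case, and how far off can they be?

**Answer 2.** With two targets, the answer depends on the arity of the input relations.

**Theorem 1.4.** *Consider rules with two targets and only cardinality constraints.*

1. *If all atoms have arity at most two, then $\mathsf{norm}(P)=\mathsf{ent}(P)=\mathsf{poly}(P)$. This value is computable in polynomial time, and the worst-case model size is $\Theta(N^{\mathsf{poly}(P)})$.*
2. *Among rules whose atoms have arity at most four, with the $n_F$ not necessarily equal, some have $\mathsf{ent}(P)<\mathsf{poly}(P)$. It is undecidable which ones do.*

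Product databases already fail at arity three: the second rule of Example 1.1 has $\mathsf{norm}\le8/3$. In general, the number of targets determines how much they can lose.

**Theorem 1.5.** *Every rule with $k$ targets and only cardinality constraints satisfies $\mathsf{agm}(P)\le k\cdot\mathsf{norm}(P)$. For every $k\ge2$ and $\varepsilon>0$, some such rule with all $n_F=1$ has $\mathsf{ent}(P)\ge(k-\varepsilon)\cdot\mathsf{norm}(P)$.*

Both theorems are proved in Section 5. Table 1 summarizes the picture.

| Targets | Atoms | Is $\mathsf{poly}$ always tight? | Comparing $\mathsf{ent}$ with a rational |
|---|---|---|---|
| 1 | any | yes [3] | polynomial time |
| 2 | arity $\le2$ | **yes** | **polynomial time** |
| 2 | arity $\le3$ | open | open |
| 2 | arity $\le4$ | **no** | **undecidable** |
| 2 | any arity, all $n_F=1$ | **no** | **undecidable** |

*Table 1. Rules under cardinality constraints. Bold entries are proved here.*

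### 1.3 Queries with Two Tree Decompositions

Disjunctive rules arise when a query plan divides the data among tree decompositions, with one target for each decomposition. For a Boolean conjunctive query $Q$, let

$$\mathsf{width}_{\mathcal K}(Q)=\max_{h}\ \min_{(T,\chi)}\ \max_{t\in V(T)}h(\chi(t)).$$

Here $h\in\mathcal K$ is at most $1$ on every atom, and $(T,\chi)$ ranges over the tree decompositions of $Q$. For $\Gamma$ this is Marx's submodular width $\mathsf{subw}(Q)$ [13]. For $\overline\Gamma^*$ it is the entropic version $\mathsf{entw}(Q)$ from [2]. Both are at most the fractional hypertree width $\mathsf{fhtw}(Q)$, which is the cost of the best single decomposition.

The 4-cycle is the standard example in which two decompositions do better than one. We say that $Q$ *has two tree decompositions* if there are two, each with two bags, such that the bags of any tree decomposition of $Q$ include supersets of both bags of one of them.

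**Question 3.** If a query has two tree decompositions, can one tell whether using both is better than using one?

**Answer 3.** No, and the submodular width can give the wrong answer. We prove the following in Section 6.

**Theorem 1.6.** *From a system $\Sigma$ one can compute a Boolean query $Q$ with two tree decompositions such that, for both cones, $\mathsf{width}_{\mathcal K}(Q)=\mathsf{fhtw}(Q)$ if and only if $\Sigma$ is $\mathcal K$-feasible. In particular, some such query has $\mathsf{entw}(Q)<\mathsf{subw}(Q)=\mathsf{fhtw}(Q)$, and for such queries it is undecidable whether $\mathsf{entw}(Q)<\mathsf{fhtw}(Q)$.*

## 2 Background and Related Work

### 2.1 Set functions

A *polymatroid* is a monotone submodular function $H$ with $H(\emptyset)=0$. It is *almost entropic* if it is a limit of entropy functions of finite random variables. Juxtaposition denotes union. We write

$$H(A|B)=H(AB)-H(B),\qquad I(A;B)=H(A)-H(A|B).$$

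We say that $A$ *determines* $B$ if $H(B|A)=0$. Sets $U_1,\dots,U_m$ are *independent* if $H(U_1\cdots U_m)=\sum_iH(U_i)$. The function $I$ is monotone in both arguments, so subsets of independent sets are independent. For independent $U_i$ and any $W$, subadditivity of $H(\cdot|W)$ gives

$$\sum_iI(U_i;W)\le I(U_1\cdots U_m;W).\tag{2}$$

Shearer's inequality says that if the sets $S_1,\dots,S_m$ cover each element of $U$ at least $d$ times, then $\sum_iH(S_i)\ge d\,H(U)$.

From now on $\mathcal K$ denotes either $\Gamma$ or $\overline\Gamma^*$. Both are closed convex cones containing the nonnegative modular functions. Both are closed under:

- direct sums;
- conditioning, $H\mapsto H(\cdot|Z)$;
- regrouping, where each new variable stands for a set of old ones;
- truncation, $H\mapsto\min(H,\tau)$.

For $\overline\Gamma^*$, closure under truncation is a theorem of Matúš and Csirmaz [14].

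For a set $W$ of variables, let $\sigma_W(S)$ be $1$ if $S\cap W\ne\emptyset$, and $0$ otherwise. A polymatroid is *normal* if it equals $\sum_Wc_W\sigma_W$ with all $c_W\ge0$ [1, 16]. Such a function $h$ is realized by a product. Take one coordinate with $\lfloor N^{c_W}\rfloor$ values for each $W$, and let the variable $v$ consist of the coordinates with $v\in W$. The resulting relation $J$ has $|\Pi_SJ|\le N^{h(S)}$ and $|\Pi_SJ|=\Omega(N^{h(S)})$. Use its projections as input relations. A tuple of $T_B$ covers at most a $1/|\Pi_BJ|$ fraction of $J$, so the worst-case model size is $\Omega(N^{\mathsf{norm}(P)})$.

We also use the Modularization Lemma [2, Lemma 3.1]. It states that, under cardinality constraints, the maximum of a single value $h(B)$ over polymatroids is attained by a modular function. This maximum is the AGM exponent of $B$.

### 2.2 Related work

Zhang and Yeung [18] proved that $\overline\Gamma^*\ne\Gamma$ on four variables. The non-tight examples in [2] use their inequality, together with either functional dependencies or many targets. Mengel and Romashchenko [15] obtain a gap for one target under acyclic functional dependencies. Lanzinger, Merkl and Suciu [11] separate entropic from submodular width. Im, Moseley, Ngo and Pruhs [7] reduce the single-target polymatroid bound to restricted classes of degree constraints. To our knowledge, the dependence on the number of targets has not been studied. The closest result in spirit is that two-unicast network coding is as hard as multiple unicast [8].

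Our undecidability results use the following theorem as a black box.

**Theorem 2.1** (Yashfe [17, Theorem 1]). *No algorithm decides whether a given integer-valued set function is almost entropic.*

Section 3 builds on three known ideas. Labelling the edges of a graph by ratios of group elements is Dowling's construction [5], which is applied to entropy in [9, 17]. Representing entropies in a symmetric group is due to Chan and Yeung [4]. Our rigidity lemma is a polymatroid relative of Lucas's theorem that proper rank-preserving weak images of a binary matroid are disconnected [12]. Section 5.3 uses the fact that restricting a Reed–Muller code to a subspace of fixed codimension barely changes its rate, as Reeves and Pfister do in [10].

## 3 The wheel

Cardinality constraints are upper bounds, and two targets supply only two lower bounds. The gadget in this section turns those two lower bounds into arbitrarily many.

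Let $k\ge2$ be even, and let $A_1,\dots,A_k$ be disjoint nonempty sets of variables, called *blocks*. Take four more variables $s,z,y_0,y_1$, and put

$$A_0=\{s\},\qquad Z=\{y_0,y_1\},\qquad X=zA_1\cdots A_k,\qquad Y=sZ.$$

The *wheel constraints* are

$$\begin{aligned}
&\text{(W1)}&&H(z)\le1,\quad H(A_i)\le1\ \ (0\le i\le k),\quad H(y_0)\le k/2,\quad H(y_1)\le k/2,\\
&\text{(W2)}&&H(y_{i\bmod2}\,A_{i-1}A_i)\le k/2+1\quad(1\le i\le k),\\
&\text{(W3)}&&H(Zz)\le k,\\
&\text{(W4)}&&H(zA_ks)\le2 .
\end{aligned}$$

Think of $A_0,\dots,A_k$ as the spokes of a wheel. One rim edge is $z$, and the other $k$ are shared alternately between $y_1$ and $y_0$. The second rule of Example 1.1 is the case $k=2$. By (W1), both $H(X)$ and $H(Y)$ are at most $k+1$.

### 3.1 Two lower bounds force many

**Lemma 3.1 (Rigidity).** *Let $H$ be a polymatroid that satisfies the wheel constraints and has $H(X)=H(Y)=k+1$. Then $H(Z)=k$, the set $Y$ determines every block, and*

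$$H(A_i|Z)=H(A_0\cdots A_k|Z)=1\qquad(0\le i\le k).$$

*Proof.* All constraints in (W1) are tight. The sets $z,A_1,\dots,A_k$ are independent, and so are $s,y_0,y_1$. By (W3), $Z$ determines $z$. By (W4), $zA_k$ determines $s$. Hence

$$I(s;A_1\cdots A_{k-1})\le I(zA_k;A_1\cdots A_{k-1})=0,$$

so $A_0,\dots,A_{k-1}$ are independent.

Fix $0\le j\le k-1$. Put $L=A_0\cdots A_j$ and $c=(j+1)\bmod2$. For $1\le i\le j$, (W2) gives $I(y_{i\bmod2};A_{i-1}A_i)\ge1$. Among these $j$ pairs of blocks, those with $i$ of the same parity are disjoint. The block $A_j$ belongs to none of the pairs with $i\equiv c\pmod 2$. Applying (2) first to the blocks and then to $y_0,y_1$, we get

$$j+I(y_c;A_j)\le I(y_0;L)+I(y_1;L)\le I(Z;L)\le H(L)-H(s|Z)=j.$$

Therefore $H(y_cA_j)=k/2+1$. By (W2), $y_cA_j$ then determines $A_{j+1}$.

Thus, given $Z$, each of $A_0,\dots,A_k$ determines the next, and $A_k$ determines $A_0$. The lemma follows because $H(A_0|Z)=1$. ∎

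### 3.2 Every polymatroid fits on the wheel

We next show that the wheel imposes no other restriction on $H(\cdot|Z)$.

**Lemma 3.2 (Realization).** *Let $\mu\in\mathcal K$ have ground set $E$, with $\mu(E)=1$. Give each variable $x\in A_1\cdots A_k$ a label $\lambda(x)\subseteq E$, and let $\lambda(S)$ be the union of the labels in $S$. Suppose that $\mu(\lambda(A_i))=1$ for $1\le i\le k$. Then some $H\in\mathcal K$ satisfies the wheel constraints, has $H(X)=H(Y)=k+1$, and for all $S\subseteq A_1\cdots A_k$ satisfies*

$$H(SZ)=k+\mu(\lambda(S)),\qquad H(S)=\sum_{i=1}^k\mu(\lambda(S\cap A_i)).\tag{3}$$

*Proof.* Take a cycle on the vertices $0,\dots,k$, with edges $e_i=\{i-1,i\}$ for $1\le i\le k$ and $e_0=\{k,0\}$. Place the variables of $A_i$ at vertex $i$, and set $\lambda(s)=E$. We define $H$ on these variables and on the edges. We then regroup, letting $z=e_0$ and $y_c=\{e_i:1\le i\le k,\ i\equiv c\pmod 2\}$.

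*Case $\mathcal K=\Gamma$.* The edges in a set $S$ divide the vertices into connected components. For a component $C$, let $S_C\subseteq E$ be the union of the labels of those variables of $S$ that are placed in $C$. Define

$$H(S)=k+1-\sum_C\big(1-\mu(S_C)\big).$$

Then $H(\emptyset)=0$. Adding one element to $S$ increases $H$ by:

- $\mu(\lambda(x)|S_C)$, for a variable $x$ placed in $C$;
- $1-I_\mu(S_C;S_{C'})$, for an edge joining different components $C$ and $C'$;
- $0$, for an edge inside a component.

These increments are nonnegative. They do not increase as $S$ grows, because components and their label sets only grow. Hence $H$ is a polymatroid.

The required values are read off the formula. The set in (W2) has $k/2+1$ components, one with $\mu$-value $1$ and the rest with no labels. The set in (W3) has one component and no labels. The set in (W4) has $k$ components, one with $\mu$-value $1$ and the rest with no labels. In $X$ and in $Y$, every component has $\mu$-value $1$. The set $SZ$ in (3) has one component, while $S$ has $k+1$. Finally, (W1) holds with equality.

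*Case $\mathcal K=\overline\Gamma^*$.* First we find a sequence of finite sets $\Omega$ with $b=|\Omega|\to\infty$, and functions $(\xi_a)_{a\in E}$ on $\Omega$, such that under the uniform distribution

$$\frac{\mathrm H(\xi_T)}{\log b}\longrightarrow\mu(T)\qquad(T\subseteq E).$$

Here $\mathrm H$ is Shannon entropy and $\xi_T=(\xi_a)_{a\in T}$. To find them, approximate $\mu$ by the entropy function $\mu'$ of a finite distribution with rational probabilities. Let $\Omega$ consist of the length-$t$ sequences with exactly this empirical distribution, and let $\xi_a$ be the sequence of $a$-coordinates. Then $\xi_T$ is uniform on the sequences whose empirical distribution is the $T$-marginal. So $\mathrm H(\xi_T)=t\mu'(T)+o(t)$ and $\log b=t\mu'(E)+o(t)$. Let $t\to\infty$, and then let $\mu'\to\mu$.

Now let $G$ be the group of all permutations of $\Omega$. For uniform $g\in G$, the function $\xi_T\circ g$ is a uniformly random rearrangement of $\xi_T$. Its entropy is $\log(b!/\prod_rb_r!)$, where the $b_r$ are the sizes of the fibres of $\xi_T$. This number lies between $b\,\mathrm H(\xi_T)-b\log e$ and $b\,\mathrm H(\xi_T)$. Since $\log|G|=b\log b-O(b)$, we obtain

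$$\frac{\mathrm H(\xi_T\circ g)}{\log|G|}\longrightarrow\mu(T).\tag{4}$$

This is why we permute the whole set $\Omega$ rather than the $t$ positions: the entropy of a group element is then asymptotically the total entropy being represented.

Choose $g_0,\dots,g_k\in G$ independently and uniformly. Define the random variables

$$s=g_0,\qquad e_i=g_{i-1}^{-1}g_i\ \ (1\le i\le k),\qquad e_0=g_k^{-1}g_0,$$

and let each $x\in A_i$ with $i\ge1$ be $\xi_{\lambda(x)}\circ g_i$. Divide their entropy function by $\log|G|$, and let $H\in\overline\Gamma^*$ be a limit along a subsequence.

Constraint (W1) is immediate. The set in (W2) is a function of $g_{i-1}$ and $k/2$ edges. The set in (W3) is a function of $e_1,\dots,e_k$. The set in (W4) is a function of $g_0$ and $g_k$. So the wheel constraints hold.

The variables $g_0,e_1,\dots,e_k$ are independent and uniform, which gives $H(Y)=k+1$. By (4) and the hypothesis on the labels, $A_i$ determines $g_i$ up to $o(\log|G|)$ bits. Together $g_k$ and $e_0$ determine $g_0$, so $H(X)=k+1$.

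The second formula in (3) follows from (4) and the independence of the $g_i$. For the first, note that $g_i=g_0e_1\cdots e_i$. Given $Z$, the variables $\xi_T\circ g_i$ and $\xi_T\circ g_0$ therefore determine each other. Since $g_0$ is independent of $Z$, (4) gives $H(S|Z)=\mu(\lambda(S))$. ∎

## 4 Two targets express every system

### 4.1 The reduction

Call a two-target rule *balanced with value $\rho$* if each target has AGM exponent $\rho$ and is a disjoint union of atoms whose exponents sum to $\rho$. Such a rule has $\mathsf{agm}=\rho$.

*Proof of Theorem 1.2, first statement.* If some inequality has $c_j+|T_j^-|<0$, then $\Sigma$ is infeasible. In that case replace it by the infeasible system $h(V)\le0$, $-h(V)\le-1$. By adding copies of $-h(V)\le0$, make the total number $k$ of negative terms even and at least $2$. Index the negative terms by $1,\dots,k$. Let $\ell$ be the number of positive terms.

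Build the wheel with blocks

$$A_i=\{v^i:v\in S_i\}\cup\{u_i\},$$

where $v^i$ is a copy of $v$ and $u_i$ is new. For $S\subseteq V$, let $\widehat S$ be the set of all copies of elements of $S$. For each positive term $t$, take new variables $p_t$ and $q_t$. Let $D$ be the set of all the $p_t$ and $q_t$.

The targets of $P$ are $XD$ and $YD$. Its atoms and exponents are given by the wheel constraints together with

$$\begin{aligned}
&\text{(C1)}&&H(p_tq_t)\le1&&\text{for each positive term }t,\\
&\text{(C2)}&&H(Z\,\widehat{S_t}\,q_t)\le k+1&&\text{for each positive term }t,\\
&\text{(C3)}&&H\big(\{p_t:t\in T_j^+\}\cup\{u_i:i\in T_j^-\}\big)\le c_j+|T_j^-|\quad&&\text{for each }j.
\end{aligned}$$

The construction takes polynomial time. Put $\rho=k+1+\ell$.

**Claim 1.** *$P$ is balanced with value $\rho$.*

The partitions of the targets come from (W1) and (C1). For $XD$, give weight $1$ to $z$, to one copy $v^i$ in each block $A_1,\dots,A_k$, and to every $q_t$. For $YD$, give weight $1$ to $s$ and to every $q_t$, and weight $k/2$ to each of $y_0,y_1$. All other weights are $0$. Each of these modular functions satisfies all constraints and has value $\rho$ on its target.

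**Claim 2.** *If $\mathsf{bound}_{\mathcal K}(P)=\rho$, then $\Sigma$ is $\mathcal K$-feasible.*

Let $H\in\mathcal K$ attain the bound. Then (W1) and (C1) are tight, the parts of each target are independent, and Lemma 3.1 applies. Put $h(S)=H(\widehat S|Z)$. Then $h\in\mathcal K$ and $h(V)\le1$.

For a negative term $i$, we have

$$1=H(A_i|Z)\le h(S_i)+H(u_i).$$

For a positive term $t$, the variable $q_t$ is independent of $Y$, and $Y$ determines $Z\widehat{S_t}$. Hence (C2) gives

$$h(S_t)\le1-H(q_t)=H(p_tq_t)-H(q_t)\le H(p_t).$$

The variables in (C3) belong to different parts of $XD$, so their values add. Therefore

$$\sum_{t\in T_j^+}h(S_t)+\sum_{i\in T_j^-}\big(1-h(S_i)\big)\le c_j+|T_j^-|,$$

which is (1).

**Claim 3.** *If $\Sigma$ is $\mathcal K$-feasible, then $\mathsf{bound}_{\mathcal K}(P)=\rho$.*

Let $h\in\mathcal K$ be a solution with $h(V)\le1$. For $S\subseteq V$ and $U\subseteq\{u_1,\dots,u_k\}$, define

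$$\mu(SU)=\min\Big(1,\ h(S)+\sum_{u_i\in U}\big(1-h(S_i)\big)\Big).$$

This is a truncated direct sum, so $\mu\in\mathcal K$. Label $v^i$ by $\{v\}$ and $u_i$ by $\{u_i\}$. Every block then has $\mu$-value $1$, so Lemma 3.2 applies.

Take the direct sum of the resulting $H$ with the modular function that gives $p_t$ weight $h(S_t)$ and $q_t$ weight $1-h(S_t)$. Both targets have value $\rho$, and (C1) holds. The first formula in (3) gives (C2). The second formula, together with (1), gives (C3). ∎

### 4.2 Equal cardinality bounds

The next lemma completes the proof of Theorem 1.2.

**Lemma 4.1.** *From a balanced rule $P$ one can compute a two-target rule $P'$ with all exponents equal to $1$ such that, for both cones,*

$$\mathsf{bound}_{\mathcal K}(P')=\mathsf{agm}(P')\iff\mathsf{bound}_{\mathcal K}(P)=\mathsf{agm}(P).$$

*Both targets of $P'$ have AGM exponent $\mathsf{agm}(P')$. Each of these two exponents is attained by a function that is at most $1/2$ on every variable. The same holds for $\mathsf{bound}_{\mathcal K}(P')$ whenever it equals $\mathsf{agm}(P')$.*

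*Proof.* Scale the exponents of $P$ to integers. Let $\rho$ be its value and $a$ its number of atoms. Choose an integer $b\ge2$ with $b\ge2n_F$ for all $F$, and put $M=ab+1$.

Add a set $C$ of $M$ new variables, arranged in a cycle, to both targets. Set $n_\emptyset=0$. The atoms of $P'$ are the sets $FJ$, where $F\in\mathcal E\cup\{\emptyset\}$ and $J$ is an interval of the cycle of length $b-n_F$. All of them get exponent $b$.

Let $H$ be a polymatroid satisfying these constraints. By Shearer's inequality, for each length some interval $J$ of that length has $H(J)\ge|J|\,H(C)/M$. Taking $F=\emptyset$ shows that $H(C)=(1-x)M$ for some $x\ge0$. For an atom $F$ of $P$ and a suitable $J$,

$$H(F|C)\le H(F|J)\le b-(1-x)(b-n_F)\le n_F+xb.$$

Summing over the atoms that partition a target $B$ of $P$ gives

$$H(BC)\le(1-x)M+\rho+xab=M+\rho-x.$$

If both targets reach $M+\rho$, then $x=0$. In that case $H(\cdot|C)$ satisfies the constraints of $P$ and has value $\rho$ on both targets.

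Conversely, extend any feasible function for $P$ by independent variables of value $1$ on $C$. The extension is feasible for $P'$, adds $M$ to both targets, and is at most $b/2$ on every variable. Applying this to the two single-target optima shows that both AGM exponents are $M+\rho$. Finally, divide all exponents by $b$. ∎

*Proof of Corollary 1.3.* Let $f$ be a nonzero rational polymatroid, scaled so that $f(V)=1$. Consider the system that consists of $h(S)\le f(S)$ and $-h(S)\le-f(S)$ for all nonempty $S$. It is $\Gamma$-feasible, and it is $\overline\Gamma^*$-feasible exactly when $f$ is almost entropic. By [18], some rational polymatroid is not almost entropic, which proves part 1. Theorem 2.1 gives part 2.

For part 3, a degree constraint has the form $h(W)-h(U)\le n_{W|U}$ with $U\subseteq W$. Truncation at $\tau$ preserves such constraints. So the bound is at least $\tau$ exactly when the system

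$$h(W)-h(U)\le n_{W|U}/\tau\ \ \text{for each constraint},\qquad -h(B)\le-1\ \ \text{for each target},$$

with terms $h(\emptyset)$ omitted, is $\mathcal K$-feasible. Now apply Theorem 1.2. ∎

## 5 Small arities and product databases

### 5.1 Binary relations

*Proof of Theorem 1.4, part 1.* Let $h$ be a feasible polymatroid, and let the targets be $B_1$ and $B_2$. Order each target so that both orders begin with the same ordering of $B_1\cap B_2$. For $v\in B_i$, let $a_v$ be the value of $v$ conditioned on its predecessors in $B_i$. Write $a(S)=\sum_{v\in S}a_v$. Then $a(B_i)=h(B_i)$, and submodularity gives $a(S)\le h(S)$ for all $S\subseteq B_i$.

For $x\in B_1\setminus B_2$ and $y\in B_2\setminus B_1$, put

$$c_{xy}=\max\big(0,\ a_x+a_y-h(xy)\big).$$

Fix $x$, and suppose that $J=\{y:c_{xy}>0\}$ is nonempty. Then

$$\sum_{y\in J}h(xy)\ge h(xJ)+(|J|-1)h(x)\ge a(J)+(|J|-1)a_x .$$

Hence $\sum_yc_{xy}\le a_x$. Symmetrically, $\sum_xc_{xy}\le a_y$. So there are coefficients $c_v\ge0$ for which

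$$h'=\sum_{x,y}c_{xy}\,\sigma_{\{x,y\}}+\sum_{v\in B_1\cup B_2}c_v\,\sigma_{\{v\}}$$

has $h'(v)=a_v$ for all $v\in B_1\cup B_2$.

On subsets of either target, $h'$ equals $a$. On a mixed pair, $h'(xy)=a_x+a_y-c_{xy}\le h(xy)$. Variables outside the targets contribute nothing. Thus $h'$ is feasible, normal, and equal to $h$ on both targets.

It follows that $\mathsf{poly}(P)$ is the value of a linear program in the quadratically many coefficients $c_{xy}$ and $c_v$. The product database of Section 2.1 gives the matching lower bound on the model size. ∎

The conclusion fails for the second rule of Example 1.1. There every variable meets two of the four ternary atoms, and any two variables together meet at least three. So for every $\sigma_W$, and hence for every normal $h$, the sum over these four atoms is at least $\frac32\big(h(X)+h(Y)\big)$. That sum is at most $8$, so $\mathsf{norm}\le8/3<3=\mathsf{ent}$.

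### 5.2 Arity four

*Proof of Theorem 1.4, part 2.* Let $f$ be a rational polymatroid on $V$ with $f(V)=1$. We construct a rule of arity at most four that has $\mathsf{ent}=\mathsf{poly}$ exactly when $f$ is almost entropic. The result then follows from [18] and Theorem 2.1.

We add finitely many new elements to $V$, each with a weight $w\in[0,1]$. On the enlarged ground set $E$ we use

$$\mu(SU)=\min\big(1,\ f(S)+w(U)\big),$$

where $S\subseteq V$ and $U$ is a set of new elements. This is a polymatroid, and it is almost entropic if $f$ is.

For each $S\subseteq V$ with $|S|\ge2$, fix an element $v_S\in S$. Add an element $u_S$ of weight $1-f(S)$, and put $S^+=\{v_S,u_S\}$. Then $\mu(S^+)=f(v_S)+1-f(S)$. Call the nonempty subsets of $V$ and the sets $S^+$ *principal*. Create the following blocks of two variables each.

- For each principal $T$, one block contains a variable $x_T$ with label $T$. Its other variable is labelled by a fresh element of weight $1-\mu(T)$.
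- For each $S\subseteq V$ with $|S|\ge2$, one block has variables labelled $S\setminus\{v_S\}$ and $S^+$.

Place these blocks at the odd positions of a wheel. At each even position $2,\dots,k$, place a single variable labelled $E$. Every block has $\mu$-value $1$.

The targets are $X$ and $Y$. The constraints are the wheel constraints together with

$$H(y_0\,y_1\,x\,x')\le k+\mu\big(\lambda(x)\cup\lambda(x')\big)\qquad(x,x'\in A_1\cdots A_k),\tag{5}$$

where $x=x'$ is allowed. Every atom has at most four variables. By Lemma 3.2, $\mathsf{poly}=k+1$, and also $\mathsf{ent}=k+1$ if $f$ is almost entropic.

Conversely, suppose that $H\in\overline\Gamma^*$ attains $k+1$ on both targets, and put $h=H(\cdot|Z)$. By Lemma 3.1, every block has $h$-value $1$. By (5), $h(x)\le\mu(\lambda(x))$ for every block variable $x$. The block of $x_T$ therefore forces $h(x_T)=\mu(T)$. By (5) again, $x_T$ determines, with respect to $h$, every block variable whose label lies in $T$.

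Write $x_v$ for $x_{\{v\}}$, and let $\widetilde S=\{x_v:v\in S\}$. We prove $h(\widetilde S)=f(S)$ by induction on $|S|$. The case $|S|=1$ was just shown.

Let $|S|\ge2$, and put $v=v_S$ and $S'=S\setminus\{v\}$. Since $x_S$ determines $\widetilde S$, we have $h(\widetilde S)\le f(S)$. The variable $x_{S'}$ determines $\widetilde{S'}$, and by induction the two have the same value. So $\widetilde{S'}$ also determines $x_{S'}$. The block with labels $S'$ and $S^+$ is determined by $x_{S'}x_{S^+}$, and $x_{S^+}$ determines $x_v$. Therefore

$$1\le h(\widetilde S\,x_{S^+})\le h(\widetilde S)+h(x_{S^+}|x_v)=h(\widetilde S)+1-f(S).$$

This completes the induction. So $f$ is a restriction of $h$, and it is almost entropic. ∎

### 5.3 Product databases lose a factor of $k$

*Proof of Theorem 1.5.* For each of the $k$ targets, take a feasible modular function that attains its AGM exponent. Their average is feasible and normal, and it is at least $\mathsf{agm}(P)/k$ on every target. This proves the first statement.

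For the second, fix an integer $c$ with $2^c>k$, and put $\alpha=2^{-c}$. Let $\Phi$ be the standard normal distribution function, and fix $t$ with $\theta=\Phi(-2t)<1/k$. Let $m$ be large, and put $d=\lfloor m/2-t\sqrt m\rfloor$.

The variables are the points of $\mathbb F_2^m$. The atoms are the affine subspaces of codimension $c$, each with exponent $1$. Let $r(S)$ be the entropy, in bits, of the values on $S$ of a uniformly random polynomial function of degree at most $d$. By the central limit theorem, the total entropy $R$ and the common entropy $r_0$ of the atoms satisfy

$$R=\sum_{j\le d}\binom mj\sim\theta\,2^m,\qquad r_0=\sum_{j\le d}\binom{m-c}j\sim\theta\,2^{m-c}.$$

In particular, $kR\le2^m$ for large $m$.

The function $r$ is the rank function of a matroid, and it is invariant under translations. Shearer's inequality for the translates of $S$ gives $r(S)\ge R|S|/2^m$. Hence

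$$k\,(R-r(S))\le2^m-|S|\qquad\text{for every }S.$$

By Edmonds' base packing theorem [6], this condition guarantees $k$ disjoint bases $B_1,\dots,B_k$. These are our targets. The function $r/r_0$ is feasible and almost entropic, so $\mathsf{ent}(P)\ge R/r_0$. This ratio tends to $1/\alpha$ as $m\to\infty$.

A uniformly random atom $F$ contains a given point with probability $\alpha$. It contains two given distinct points with probability at most $\alpha^2$. A set $W$ that meets exactly $j$ targets has at least $j$ points, so

$$\Pr[F\cap W\ne\emptyset]\ge j\alpha-\binom j2\alpha^2\ge j\alpha\,(1-k\alpha/2).$$

Every feasible normal $h$ therefore satisfies

$$1\ge\mathbb E\,h(F)\ge\alpha\,(1-k\alpha/2)\sum_{i=1}^kh(B_i).$$

It follows that $\mathsf{ent}(P)/\mathsf{norm}(P)\ge k(1-k\alpha/2)-o(1)$. Choose $c$, and then $m$, sufficiently large. ∎

## 6 Queries with two tree decompositions

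*Proof of Theorem 1.6.* Let $P'$ be the rule obtained from $\Sigma$ in Section 4, with all exponents equal to $1$. Let its targets be $B_1$ and $B_2$, and put $\rho=\mathsf{agm}(P')$. Every variable of $P'$ lies in a target. The differences $B_1\setminus B_2$ and $B_2\setminus B_1$ are the sets $X$ and $Y$ of the wheel.

Choose an integer $m>\rho$. Add two disjoint sets $L$ and $R$ of $2m$ new variables each, and let $U$ be the set of all variables. The query $Q$ has the atoms of $P'$. It also has a binary atom on every pair of variables, except the pairs in $X\times R$ and in $Y\times L$. Two of its tree decompositions are

$$\{B_1LR,\ \ U\setminus L\}\qquad\text{and}\qquad\{B_2LR,\ \ U\setminus R\}.$$

Consider any tree decomposition of $Q$, and join two variables if they share a bag. The resulting graph is chordal. If it missed both a pair $(x,r)\in X\times R$ and a pair $(y,l)\in Y\times L$, then $x,l,r,y$ would be a chordless cycle. So it contains all of $X\times R$ or all of $Y\times L$. Both bags of one displayed decomposition are then cliques, and every clique lies in a bag. Thus $Q$ has two tree decompositions.

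Let $h$ be a polymatroid that is at most $1$ on the atoms of $Q$. Covering $L$ and $R$ by pairs gives $h(L),h(R)\le m$. Hence

$$h(B_iLR)\le h(B_i)+2m\le\rho+2m,$$

$$h(U\setminus L),\ h(U\setminus R)\le2\rho+m<\rho+2m.$$

If $\mathsf{width}_{\mathcal K}(Q)=\rho+2m$, then an optimal $h$ must have $h(B_1)=h(B_2)=\rho$. So $\mathsf{bound}_{\mathcal K}(P')=\rho$.

Conversely, take a feasible function for $P'$ that is at most $1/2$ on every variable. Extend it by independent variables of value $1/2$ on $LR$. The extension is at most $1$ on the atoms of $Q$, and it satisfies $h(B_iLR)=h(B_i)+2m$. Apply this to the functions provided by Lemma 4.1. The two single-target optima show that $\mathsf{fhtw}(Q)=\rho+2m$. If $\mathsf{bound}_{\mathcal K}(P')=\rho$, the optimum for $P'$ shows that $\mathsf{width}_{\mathcal K}(Q)=\rho+2m$.

The equivalence now follows from Theorem 1.2. The two consequences follow by using the systems from the proof of Corollary 1.3. ∎

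## 7 Discussions

Corollary 1.3 rules out a natural repair of the polymatroid bound. Take any finite list of rational information inequalities, and add all their substitution instances to the linear program. The new bound is still computable as an exact rational number. It therefore differs from $\mathsf{ent}$ on some two-target rule.

We leave three problems open.

First, we do not settle two targets at arity three. Product databases are not optimal there. However, our encoding uses atoms of arity four, in (5) and in (W2), and we do not know whether they can be avoided.

Second, the reduction preserves a threshold and gives no useful estimate of the size of the gap. For rules with at most $k$ targets, where $k\ge2$, our results place the supremum of $\mathsf{poly}(P)/\mathsf{ent}(P)$ in the interval $(1,k]$. We do not know its value even for $k=2$.

Third, Corollary 1.3 reduces bounds to bounds, and does not transfer algorithms. It would be interesting to know whether an algorithm that meets the entropic bound for two-target rules yields one for all rules with degree constraints.
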